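# The least order of global frequency estimators: learning with and without an internal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many states are needed to learn the frequencies of a measured signal. An estimator is taken to be a time-invariant system on a manifold whose state stays bounded and whose output converges from every initial state. We first prove an internal model principle for estimation: a real-analytic estimator of any nonconstant quantity on a family of recurrent signals must contain a generator of those signals. It follows that the least order of an analytic estimator for $m$ unbiased sinusoids is $3m-1$, or $3m$ without feedthrough. We then show that the principle fails for $C^\infty$ estimators. An explicit smooth estimator with $m+2$ states, one of them an angle, recovers $m$ frequencies without any prior bounds. When upper bounds on the frequencies and amplitudes are known, the same order gives exponential convergence. The order $m+2$ is the least possible among estimators that are affine in the measurement, provided that $m\ge2$ or there is no feedthrough, and no smooth estimator has fewer than $m+1$ states. Finally, a single smooth estimator with five states recovers the fundamental period of every nonconstant continuous periodic signal. No analytic estimator of finite order can do this.

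## I. Introduction

The internal model principle says that a regulator must be able to generate the signals it rejects [1]. When the exosystem is uncertain, its parameters must also be learned. The nonparametric framework of Wang, Guay, Chen and Braatz [2], continued in [3], [4], performs both tasks with one generic internal model. A linear filter stores the signal, and a gradient flow solves a Hankel equation for the unknown parameters. The filter grows with the number of harmonics, so that number has to be finite.

The size of such learning schemes has long been a concern in global frequency estimation. A third-order estimator for one sinusoid was given in [5]. For $m$ sinusoids, the adaptive observer of [6] has order $5m$, and the design of [7] has order $3m$; see also [8], [9]. A reduced-order observer with $3m-1$ states was presented in [10] as having minimal dimension. The estimator of [2] has $6m$ states, or $6m+3$ with a bias. Schemes that need no bound on the number of harmonics use a delay line [11] or a growing bank of Fourier accumulators [12].

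All these designs store enough information to reproduce the signal. A sum of $m$ sinusoids has $3m$ parameters, but only $m$ of them are requested. Counting parameters therefore does not show that the amplitudes and phases must be stored. To our knowledge, it has not been determined whether learning the frequencies requires an internal model.

We show that the answer depends on the regularity of the estimator. For time-invariant estimators with bounded states and convergence from every initial state, the results are as follows.

| Signals | Least analytic order (in parentheses: without feedthrough) | Smooth order attained |
|---|---|---|
| $m$ sinusoids | $3m-1$ $(3m)$ | $m+2$ |
| $m$ sinusoids and a bias | $3m$ $(3m+1)$ | $m+2$ |
| all nonconstant continuous periodic signals | no estimator exists | $5$ |

The analytic lower bounds hold even if only one frequency is requested. They show that the orders reached in [7], [10] cannot be improved by any polynomial or analytic design. The order $m+2$ is optimal for estimators affine in the measurement, if $m\ge2$ or there is no feedthrough. It is always within one of optimal. The last row is fully nonparametric, since the waveform ranges over an infinite-dimensional space. Our smooth estimators contain a clock on a circle or a torus, which is counted in the order.

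Several ideas come from earlier work. The closest antecedent of our analytic result is Sontag's theorem that adaptation with signal detection implies an internal model [13]. That theorem treats input-affine systems under a relative degree hypothesis. Our proof also inverts the system, in the spirit of [14], but derives the needed nondegeneracy from global convergence. The constructions use modulating functions [15], smooth clocks that switch between phases [16], and a monotone search of the kind used in universal adaptive stabilization [17].

Section II formulates the problem. Section III treats analytic estimators, and Section IV treats smooth ones. Section V gives two examples, and Section VI concludes. Two technical lemmas are proved in the Appendix.

**Notation:** Smooth means $C^\infty$, and analytic means real-analytic. Manifolds are second countable and have no boundary. The Euclidean norm is $|\cdot|$, the imaginary unit is $\imath$, and $\mathrm{col}$ stacks its arguments. The letters $c$ and $C$ denote positive constants that may change from line to line.

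## II. Problem Formulation and Objectives

### A. Signal models and problem formulation

An *estimator of order $N$* is a system

$$
\dot x=F(x,y),\qquad \hat\vartheta=H(x,y),\tag{1}
$$

where $x$ lies in an $N$-dimensional manifold $X$, the measurement $y$ is scalar, and $F,H$ are smooth. It is *analytic* if $X,F,H$ are analytic. It is *affine* if $F$ and $H$ are affine in $y$. It is *strictly proper* if $H$ does not depend on $y$. The estimator of [2, Thm. 4] has all three properties.

**Problem 1 (Global Estimation).** Let $\mathcal Y$ be a set of bounded continuous signals and let $\vartheta:\mathcal Y\to\mathbb R^p$. Find an estimator such that, for every $y\in\mathcal Y$ and every $x(0)\in X$, the solution exists for all $t\ge0$, stays in a compact set, and satisfies $\hat\vartheta(t)\to\vartheta(y)$.

The compact set may depend on $y$ and $x(0)$. The main signal class is

$$
y(t)=d_0+\sum_{k=1}^m d_k\sin(\omega_kt+\psi_k),\tag{2}
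$$

with $0<\omega_1<\dots<\omega_m<A$ and $0<|d_k|<A$ for $k\ge1$. Here $0<A\le\infty$, and $A=\infty$ means that no bounds are known. We write $\mathcal S_m(A)$ for the class with $d_0=0$, and $\mathcal S_m^+(A)$ for the class with arbitrary $d_0$.

As in [2], [6], the frequencies are represented by the vector $a\in\mathbb R^m$ defined by

$$
\prod_{k=1}^m(s^2+\omega_k^2)=s^{2m}+\sum_{j=1}^m a_js^{2j-2}.
$$

The map $\omega\mapsto a$ is a diffeomorphism onto an open set. With $Y=\mathrm{col}(\dot y,y^{(3)},\dots,y^{(2m-1)})$, we have

$$
y^{(2m+1)}+a^\top Y=0.\tag{3}
$$

The second class, $\mathcal P$, consists of all nonconstant continuous periodic signals. The quantity to be estimated is the fundamental period $T$.

### B. Preliminary results

A bounded continuous signal is *recurrent* if $y(\cdot+t_i)\to y$ locally uniformly for some sequence $t_i\to\infty$. All the signals above are recurrent.

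**Lemma 1.** *Suppose (1) solves Problem 1 and $y\in\mathcal Y$ is recurrent. Then (1) has a solution $x:\mathbb R\to X$ with relatively compact range such that $H(x(t),y(t))=\vartheta(y)$ for all $t$.*

*Proof.* Take any solution. By the Arzelà–Ascoli theorem, a subsequence of its shifts $x(\cdot+t_i)$ converges locally uniformly. The limit has the stated properties. ∎

We call such a solution a *steady state*.

A *$D$-parameter family* is a family of recurrent signals $y_\pi(t)$, analytic in $(t,\pi)$, where $\pi$ ranges over a connected open subset of $\mathbb R^D$. We require the functions $\partial y_\pi/\partial\pi_1,\dots,\partial y_\pi/\partial\pi_D$ to be linearly independent for at least one $\pi$.

**Lemma 2.** *Let $y_\pi$ be a $D$-parameter family. Consider countably many smooth autonomous systems with scalar outputs, each with a submanifold $\Sigma$ of its state space of dimension less than $D$. For almost every $\pi$, there is no open interval on which $y_\pi$ is the output of a trajectory lying in one of these submanifolds.*

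*Proof.* Fix one system and a rational time $t$. A nonzero analytic function has a nonzero Taylor coefficient at $t$. Hence, for some $K$, the map

$$
\pi\mapsto\big(y_\pi(t),\dot y_\pi(t),\dots,y_\pi^{(K)}(t)\big)
$$

has rank $D$ at one point. By analyticity, it is an immersion outside a null set.

The output derivatives up to order $K$ generated from $\Sigma$ form a smooth image of $\Sigma$. That image has zero $D$-dimensional Hausdorff measure, so its preimage under the map above is null. Take the union over all the systems and all rational times. ∎

For $b\in\mathbb R^m$, the function $e=b^\top Y$ has two properties that will be used below.

**Property 1.** *For each signal (2), there is $\lambda\in(0,1]$ such that $\int_t^{t+1}e^2\ge\lambda|b|^2$ for all $t$ and $b$.*

Indeed, $e=\sum_k d_k\omega_kP_b(-\omega_k^2)\cos(\omega_kt+\psi_k)$, where $P_b(s)=\sum_j b_js^{j-1}$ has degree less than $m$. Thus $e\not\equiv0$ when $b\ne0$, whatever the phases. Compactness of the unit sphere and of the torus of phases gives $\lambda$.

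**Property 2.** *If $A<\infty$, there is $C=C(m,A)$ such that $\max_{[t,t+2]}(|e|+|\dot e|)^2\le C\int_t^{t+1}e^2$.*

Indeed, $e$ solves $\prod_k(d^2/dt^2+\omega_k^2)e=0$. Both sides are continuous and positive on the compact set of unit initial data and $\omega\in[0,A]^m$, and both are homogeneous of degree two in the initial data.

### C. Objectives

**Objective 1.** Determine whether a solution of Problem 1 must contain a generator of the signals, and find the least order needed to estimate $a$.

**Objective 2.** Determine whether the period of an unknown waveform can be learned exactly with finitely many states.

## III. An Internal Model Principle for Analytic Estimators

At a steady state, the estimate is constant. It cannot remain constant under every input, because the estimator could then never leave a wrong value. For an analytic system, these two facts force an equation that determines the input from the state.

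**Theorem 1.** *Suppose an analytic estimator of order $N$ solves Problem 1 for a nonconstant $\vartheta$. Put $N'=N$ if it is strictly proper, and $N'=N+1$ otherwise.*

1. *There are countably many autonomous analytic systems of dimension $N'$ such that every recurrent $y\in\mathcal Y$ coincides, on some open interval, with an output of one of them.*
2. *If $\mathcal Y$ contains a $D$-parameter family, then $N'\ge D$.*

*Proof.* By keeping one nonconstant component, we may assume that $\vartheta$ is scalar. Let $L_c$ denote differentiation along $F(\cdot,c)$. For $\vartheta_0\in\mathbb R$, consider the functions

$$
L_{c_k}\cdots L_{c_1}\big(H(\cdot,c_0)-\vartheta_0\big),\qquad k\ge0,\quad c_0,\dots,c_k\in\mathbb Q.\tag{4}
$$

We first show that their common zero set $Z$ is empty. Along a trajectory of $F(\cdot,c)$ with $c\in\mathbb Q$ that starts in $Z$, each function (4) is analytic in time and has zero Taylor series. Thus $Z$ is invariant under piecewise constant rational inputs. It is closed, so it is invariant under all continuous inputs by continuous dependence. On $Z$ we have $H(x,c)=\vartheta_0$ for every real $c$. Starting in $Z$ with a signal for which $\vartheta(y)\ne\vartheta_0$ would contradict convergence.

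Now let $y$ be recurrent, let $x(\cdot)$ be a steady state, and put $\vartheta_0=\vartheta(y)$. Choose a function (4), with $k$ minimal, that does not vanish identically along $x(\cdot)$.

- If $k=0$, set $G(x,y)=H(x,y)-\vartheta_0$.
- If $k\ge1$, write the function as $L_{c_k}\varphi$ and set $G(x,y)=d\varphi(x)F(x,y)$.

In both cases $G(x(t),y(t))\equiv0$. In the second case this holds because $\varphi(x(t))\equiv0$ by minimality. Also, $G(x(t_1),\cdot)\not\equiv0$ for some $t_1$.

By analyticity in $y$, there is a least $j\ge1$ such that $\partial_y^jG$ does not vanish identically along $(x(t),y(t))$. Put $R=\partial_y^{j-1}G$. On some open time interval, $R=0$ and $R_y\ne0$. By the implicit function theorem, $y$ is differentiable there and

$$
\dot x=F(x,y),\qquad \dot y=-\frac{R_x(x,y)F(x,y)}{R_y(x,y)}.\tag{5}
$$

This is an autonomous analytic system on the open set $\{R_y\ne0\}\subset X\times\mathbb R$, with output $y$. The additive constant $\vartheta_0$ does not appear in (5), so only countably many systems arise.

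If the estimator is strictly proper, then $k\ge1$ and $R$ does not involve $\vartheta_0$. In that case, restrict (5) to the invariant hypersurface $\{R=0,\ R_y\neq0\}$, which has dimension $N$. This proves part 1. Part 2 follows from Lemma 2. ∎

**Corollary 1.** *Let $0<A\le\infty$. Put $n=2m$ for $\mathcal S_m(A)$ and $n=2m+1$ for $\mathcal S^+_m(A)$. The least order of an analytic estimator of $a$ is $n+m-1$. Among strictly proper analytic estimators, it is $n+m$. Both lower bounds hold for every nonconstant $\vartheta$.*

*Proof.* The derivatives of (2) with respect to its $n+m$ parameters are nonzero multiples of

$$
\sin(\omega_kt+\psi_k),\qquad\cos(\omega_kt+\psi_k),\qquad t\cos(\omega_kt+\psi_k),
$$

together with $1$ in the biased case. They are linearly independent, so Theorem 1 gives the lower bounds.

For the upper bounds we recall standard constructions; compare [7]–[10]. Let $\mu$ be a monic Hurwitz polynomial of degree $n$, and set

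$$
\mu(d/dt)\eta=y,\qquad \varphi_j=\eta^{(n-2m+2j-2)},\qquad \dot{\hat a}=-\varphi\big(\eta^{(n)}+\varphi^\top\hat a\big).
$$

This is a strictly proper polynomial system of order $n+m$. The signal $\eta^{(n)}+\varphi^\top a$ decays exponentially. The vector $\varphi$ is bounded, and Property 1 applied to its steady part gives $\int_t^{t+1}\varphi\varphi^\top\ge cI$ for large $t$. These conditions make $\dot\xi=-\varphi\varphi^\top\xi$ exponentially stable [18]. Hence $\hat a\to a$.

To save one state, take $\mu$ of degree $n-1$ and use $\zeta=\hat a+\varphi\eta^{(n-1)}$ as the state in place of $\hat a$. Both $\hat a$ and $\dot\zeta=\dot\varphi\,\eta^{(n-1)}-\varphi\varphi^\top\hat a$ are then polynomials in the state and $y$. ∎

**Corollary 2.** *No analytic estimator of finite order estimates the fundamental period on $\mathcal P$, or even on the periodic trigonometric polynomials in $\mathcal P$.*

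*Proof.* For every $q$, the signals $\sum_{j=1}^q(\alpha_j\cos j\omega t+\beta_j\sin j\omega t)$ with $\alpha_1,\omega>0$ form a $(2q+1)$-parameter family. Theorem 1 gives $N\ge2q$. ∎

## IV. Smooth Estimators Without an Internal Model

A smooth estimator can accumulate an integral of $y$ while its estimate is exactly frozen. It can therefore test relation (3) without being able to generate $y$. We first determine how many states such an estimator must have.

### A. A lower bound on the order

**Theorem 2.** *Let $0<A\le\infty$. Every estimator of $a$ on $\mathcal S_m(A)$ has order $N\ge m+1$. If it is affine, and either $m\ge2$ or it is strictly proper, then $N\ge m+2$.*

*Proof.* Suppose the applicable bound fails. Then the estimator is strictly proper or $N+1<3m$.

Wherever $H_y\ne0$ along a steady state, differentiating $H=a$ gives $\dot y=-H_y^\top H_xF/|H_y|^2$. Together with (1), this is an autonomous system of dimension $N+1$. Lemma 2 therefore shows that, for almost every signal,

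$$
H_y=0\quad\text{along every steady state.}\tag{6}
$$

For a strictly proper estimator, (6) is automatic.

*The general bound.* Let $N\le m$. By Sard's theorem, choose a signal satisfying (6) whose parameter $a$ is a regular value of $H$. Along its steady state, $H_x$ is onto, so $N=m$ and $H_x$ is invertible. Since $H_xF=0$, the steady state is a constant $x^*$.

Thus $F(x^*,c)=0$ and $H(x^*,c)=a$ for all $c$ in the range of $y$, which is a neighborhood of zero. A small signal with different frequencies leaves the estimator at $x^*$ with output $a$. This is a contradiction.

*The affine bound.* Let $N=m+1$, $F=f_0+f_1y$ and $H=H_0+H_1y$. By the theorems of Sard and Fubini, fix a regular value $a$ of $H_0$ such that (6) holds for almost all amplitudes and phases. Then $\mathcal C=H_0^{-1}(a)$ is a one-dimensional manifold that contains the corresponding steady states.

Wherever $dH_0f_1\ne0$ along such a steady state, the equation $dH_0(f_0+f_1y)=0$ expresses $y$ as a smooth function of $x$. The signal is then locally the output of an autonomous system along a trajectory in $\mathcal C$. The amplitudes and phases give $2m\ge2$ parameters, so by Lemma 2 we can choose a signal for which this never happens.

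Let $J\subset\mathcal C$ be the closure of its steady state. On $J$, we have $H_1=0$, and both $f_0$ and $f_1$ are tangent to $\mathcal C$. A solution that remains in $J$ has output $a$. Consequently:

> (∗) For a signal whose parameter differs from $a$, no solution remains in $J$ for all $t\ge0$.

By (∗), $J$ is not a circle, and $f_0,f_1$ have no common zero in $J$. In particular, $J$ is not a point. So $J$ is a compact arc, on which the dynamics are a scalar equation $\dot\xi=f_0(\xi)+f_1(\xi)y$.

Suppose $f_0$ has opposite signs at two points of $J$. For all small signals, the interval between them is then either strictly entered at both ends or strictly exited at both ends. In the first case it is invariant. In the second case, some solution remains in it by connectedness. Both contradict (∗). After orienting $J$, we may therefore assume $f_0\ge0$.

Let $J_\infty=[\liminf\xi,\limsup\xi]$ be the set of limit points of the steady state as $t\to\infty$. Near a zero of $f_1$ we have $\dot\xi\ge c>0$, so the steady state passes through a neighborhood of such a point at most once. Hence $f_1\ne0$ on $J_\infty$. For large $t$, the coordinate $\zeta=\int d\xi/f_1$ is bounded and satisfies

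$$
\dot\zeta=f_0/f_1+y.
$$

The term $f_0/f_1$ has a constant sign, and the primitive of $y$ is bounded. So $f_0/f_1$ is integrable in time. It is also uniformly continuous in time, and therefore tends to zero. Thus $f_0=0$ on $J_\infty$.

The primitive of $y$ does not converge, so $J_\infty$ has positive length. On $J_\infty$ the dynamics are $\dot\zeta=y$. A sufficiently small signal with different frequencies keeps a solution inside $J_\infty$, which contradicts (∗). ∎

### B. An explicit estimator of order $m+2$

Fix a smooth $\phi\ge0$ with support in $(0,1/3)$ and integral one, whose Fourier transform has no real zeros. To obtain it, take any nonnegative bump $\phi_0$. Its transform is entire and has countably many zeros. Hence $e^{\kappa t}\phi_0(t)$, normalized, works for all but countably many real $\kappa$.

Let $\ell=2m+\sqrt2$ and $\theta\in\mathbb R/\ell\mathbb Z$. For $i=1,2,3$ and $j=1,\dots,m+1$, define

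$$
\Phi_i(\theta)=\sum_{l=0}^{2m-1}\phi\Big(\theta-l-\frac{i-1}3\Big),\qquad K_{i,j}=-h^{-2j}\Phi_i^{(2j-1)}(\theta).
$$

For a parameter $h\in(0,1/2]$, we propose the estimator

$$
\begin{aligned}
\dot\theta&=1/h,\\
\dot r&=\Big(K_{1,m+1}+\sum_{j=1}^m\hat a_jK_{1,j}\Big)y-\frac{\ln(1/h)}{h}\,\Phi_3\,r,\\
\dot{\hat a}_j&=-h^2\,r\,K_{2,j}\,y,\qquad j=1,\dots,m.
\end{aligned}\tag{7}
$$

It is affine and strictly proper, with output $\hat a$ and state space $S^1\times\mathbb R^{m+1}$.

**Theorem 3.** *Let $A<\infty$. There is $h_0=h_0(m,A)>0$ such that, for $0<h\le h_0$, the estimator (7) solves Problem 1 on $\mathcal S_m^+(A)$ and $\hat a\to a$ exponentially. Moreover, for each such signal, adding continuous measurement noise of sufficiently small amplitude $\varepsilon$ gives $\limsup_{t\to\infty}|\hat a-a|=O(\varepsilon)$.*

When no bounds are known, a second version uses one state $g$ to encode both $\hat a_1$ and $h$. Keep (7), but replace the equation for $\hat a_1$ by

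$$
\hat a_1=g\sin g,\qquad h=\frac1{2+g^2},\qquad \dot g=\frac{e^{-g^2}}h\,\Phi_3\,\frac{r^2}{1+r^2}.\tag{8}
$$

The order is still $m+2$.

**Theorem 4.** *The estimator (7)–(8) solves Problem 1 for $a$ on $\mathcal S^+_m(\infty)$.*

The two versions can be analyzed together. Their solutions exist for all $t\ge0$, because $\dot g$ is bounded and the equations for $r$ and the remaining $\hat a_j$ are affine in those states.

Each revolution of $\theta$ consists of $2m$ *steps* of unit length, followed by a pause of length $\sqrt2$. A step has three phases:

1. $r$ accumulates a residual while $\hat a$ is frozen.
2. $\hat a$ is corrected while $r$ is frozen.
3. $r$ is damped and, in version (8), $g$ advances.

Let step $k$ begin at time $t_k$. Put $\bar a_k=\hat a(t_k)-a$, $q_k=r(t_k)$ and $h_k=h(t_k)$. Let $r_k$ be the value of $r$ after the first phase. For (7), let $\Pi$ be the identity. For (7)–(8), let $\Pi$ set the first coordinate to zero. Write $b_k=\Pi\bar a_k$.

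Integration by parts and (3) give the exact relations

$$
r_k=q_k+\rho_k^\top\bar a_k,\qquad b_{k+1}=b_k-h_k^2r_k\Pi\rho_k',\qquad q_{k+1}=\epsilon_kr_k.\tag{9}
$$

Here $\rho_k$ and $\rho_k'$ are the $\phi$-weighted averages of $Y$ over the first and second phases. The factor $\epsilon_k$ lies between the smallest and largest values of $h$ during the step.

An *epoch* starting at a step time $t_*$ consists of the steps that begin in $[t_*,t_*+1)$. It ends when the next step begins. Let $(b,q)$ and $(b^+,q^+)$ denote the values at its start and end.

**Lemma 3.** *Let $y\in\mathcal S_m^+(A)$ with $A<\infty$. There are $h_0,C>0$, depending only on $m$ and $A$, with the following property. Suppose that $\bar h/2\le h(t)\le\bar h\le h_0$ and $|\rho_k^\top(\bar a_k-b_k)|\le\delta$ throughout an epoch. Then*

$$
\max_k|r_k|\le C(|b|+|q|+\delta).\tag{10}
$$

*Moreover, $V=|b|^2+\bar h^{3/2}q^2$ satisfies*

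$$
V^+\le(1-\lambda\bar h/12)V+C\delta^2,\tag{11}
$$

*where $\lambda$ is given by Property 1.*

It is important that $h_0$ does not depend on $\lambda$. No lower bound on the amplitudes or on the frequency gaps is needed.

The next lemma shows that a slow monotone search cannot pass a point at which its residual vanishes.

**Lemma 4.** *Let $0<\kappa<1$ and $P,\varepsilon>0$, with $K\ge4P/\kappa$ and $4\varepsilon(K+1)\le\kappa$. Let $v_i\ge0$ and $\Delta_i=x_i-x_{i+1}\ge0$. Suppose that, whenever $x_i>0$,*

$$
v_{i+1}\le(1-\kappa)v_i+P(x_i+\Delta_i),\qquad\Delta_i\le\varepsilon(v_i+x_i+\Delta_i).
$$

*If $x_0>0$ and $v_0\le Kx_0$, then $x_i>0$ for all $i$.*

Both lemmas are proved in the Appendix.

*Proof of Theorem 3.* Apply Lemma 3 with $\bar h=h$ and $\delta=0$. Then $V$ decreases geometrically over consecutive epochs, and by (10) the $r_k$ decay exponentially. Within a step, $\hat a$ moves by $O(|r_k|)$ and $r$ stays bounded. This proves the first claim.

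Noise of amplitude $\varepsilon\le1$ changes $\rho_k'$ by $O(\varepsilon)$ and adds $O(\varepsilon(1+|\bar a_k|))$ to $r_k$. It therefore changes $\sqrt{V^+}$ by $O(\varepsilon(1+\sqrt V))$. For small $\varepsilon$ the contraction persists, so $\limsup\sqrt V=O(\varepsilon)$. The same bound follows for $r_k$, and hence for $\hat a-a$ at all times. ∎

*Proof of Theorem 4.* Fix the signal and the initial state. Constants may depend on both.

*The state $g$ is bounded.* Since $g$ is nondecreasing, suppose that $g\to\infty$. Then $h\to0$ and $\dot g\to0$. Lemma 3 therefore applies to all sufficiently late epochs, with $\bar h$ equal to the value of $h$ at the start of the epoch.

Let $G_i$ and $v_i$ be the values of $g$ and $\sqrt V$ at the start of epoch $i$. The weight $\bar h^{3/2}$ is nonincreasing, so (11) gives

$$
v_{i+1}\le(1-cG_i^{-2})v_i+C\delta_i,\qquad\delta_i=\max_{\text{epoch }i}|g\sin g-a_1|.
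$$

Since $\delta_i\le CG_i$, induction gives $v_i\le CG_i^3$.

Choose a large $g^*$ with $g^*\sin g^*=a_1$, and put $x_i=g^*-G_i$. Relabel the epochs so that $x_0\in[1,2]$. While $x_i>0$, we have $\delta_i\le Cg^*(x_i+\Delta_i)$. An epoch contains at most $3/\bar h$ steps, so (8) and (10) yield

$$
\Delta_i\le\frac3{\bar h}e^{-G_i^2}\max_k|r_k|\le C(g^*)^4e^{-(g^*-2)^2}(v_i+x_i+\Delta_i).
$$

For large $g^*$, Lemma 4 applies with $\kappa=c(g^*)^{-2}$, $P=Cg^*$ and $K$ a sufficiently large constant multiple of $(g^*)^3$. Hence $g$ never reaches $g^*$, which is a contradiction.

*The estimate converges.* Now $g$ converges, and $h\to h_\infty>0$. By (8), step $k$ increases $g$ by at least $c\min(1,r_k^2)$. Thus $r_k\to0$. It follows from (9) and the convergence of $g$ that $q_k\to0$ and $\bar a_{k+1}-\bar a_k\to0$. Therefore

$$
\rho_{k+j}^\top\bar a_k\to0\quad\text{for each fixed }j\ge0.\tag{12}
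$$

Suppose $\bar a_k\not\to0$. Choose a subsequence of steps that begin a revolution and along which $|\bar a_k|\ge c$. Refine it so that $\bar a_k/|\bar a_k|$ and the phases of $y$ at $t_k$ converge. Dividing (12) by $|\bar a_k|$ and passing to the limit gives

$$
\sum_{\nu\in\{\pm\omega_1,\dots,\pm\omega_m\}}c_\nu\,e^{\imath\nu h_\infty(i\ell+j)}=0,\qquad i\ge0,\quad0\le j<2m.
$$

The $c_\nu$ are not all zero, by the formula following Property 1 and because the transform of $\phi$ has no real zeros.

Group the frequencies by the value of $e^{\imath\nu h_\infty\ell}$. A Vandermonde argument in $i$ shows that the sum over each group vanishes separately. Within a group, the numbers $e^{\imath\nu h_\infty}$ are distinct, since $\ell$ is irrational. A second Vandermonde argument, in $j$, gives $c_\nu=0$ for all $\nu$. This is a contradiction.

Thus $\bar a_k\to0$. Within a step, the motion of $\hat a$ tends to zero and $r$ stays bounded. This completes the proof. ∎

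Theorems 2 and 4 give the following result.

**Corollary 3.** *Let $0<A\le\infty$. On $\mathcal S_m(A)$ and on $\mathcal S_m^+(A)$, the least order of a strictly proper affine estimator of $a$ is $m+2$. For $m\ge2$, the same holds with feedthrough allowed.*

### C. Nonparametric estimation of the period

**Theorem 5.** *There is a strictly proper affine estimator of order five, with state space $\mathbb R^3\times\mathbb T^2$, that solves Problem 1 for the fundamental period on $\mathcal P$.*

The estimator searches through candidate periods. It moves on if the signal fails a periodicity test. It also moves on unless a set of harmonics with greatest common divisor one is present, which excludes proper multiples of the period.

*The clock.* For $\alpha\in\mathbb R/\mathbb Z$, let $\beta(\alpha)=6\sin2\pi\alpha$. Fix an irrational $\nu\in(0,1/40)$ and put

$$
L(\alpha)=11+\beta(\alpha+\nu)-\beta(\alpha)\in(10,12).
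$$

Identifying $(u+L(\alpha),\alpha)$ with $(u,\alpha+\nu)$ gives a smooth two-torus on which $\partial/\partial u$ is well defined. A *cycle* is a passage of $u$ from $0$ to $L(\alpha)$.

*The search.* Let $J_1,J_2,\dots$ list every finite set of positive integers with greatest common divisor one, each infinitely often. Put $\tau(g)=\exp(g\sin10\pi g)$. On $[i+0.4,i+0.6]$, this function takes every value in $[1/i,i]$. Choose smooth functions with values in $[0,1]$ as follows.

- $\chi_i(g)$ is supported in $(i,i+1)$ and equals one on $[i+0.1,i+0.9]$.
- For each $i$, the functions $\sigma_{ij}(\alpha)$, $j\in J_i$, have disjoint supports, and $\sigma_{ij}=1$ on a nonempty open arc $A_{ij}$.
- $\sigma_i(\alpha)$ is positive exactly on $\bigcup_jA_{ij}$.
- $w$ is supported in $(0,2)$ and satisfies $\sum_{l\in\mathbb Z}w(u+l)=1$.
- $\Psi$ is positive exactly on $(-\infty,1)$.

Define the kernel

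$$
Q=\phi(u-1)-\phi(u-2)+\big[w(u-4)-w(u-7)\big]\sum_{i\ge1}\chi_i(g)\sum_{j\in J_i}\sigma_{ij}(\alpha)e^{-2\pi\imath ju}.
$$

It is bounded by some constant $M\ge1$. With $z\in\mathbb C$, and with a prime denoting $\tau(g)\,d/dt$, the estimator is

$$
\begin{aligned}
u'&=1,\qquad\alpha'=0,\qquad z'=-z+e^{-u}Qy,\qquad\hat T=\tau(g),\\
g'&=1-\sum_i\chi_i+\sum_i\delta_i\chi_i\Big\{\big[\phi(u)+\phi(u-3)\big]\frac{|z|^2}{1+|z|^2}+\phi(u-6)\,\sigma_i(\alpha)\,\Psi\big(i^2e^{2u}|z|^2\big)\Big\}.
\end{aligned}\tag{13}
$$

The constants $\delta_i\in(0,0.01]$ are chosen in the proof, independently of the signal. All terms involving $u$ or $\alpha$ vanish near the ends of a cycle, so (13) is smooth on the torus.

*Proof of Theorem 5.* We have $|z|\le\max(|z(0)|,M\|y\|_\infty)$ at all times. Within a cycle,

$$
e^uz(u)=z|_{u=0}+\int_0^uQy\,du.\tag{14}
$$

*The state $g$ is bounded.* Suppose that the nondecreasing function $g$ is unbounded on the maximal interval of existence. Let $c_j$ be the Fourier coefficients of $y$ relative to its fundamental period $T$. The positive indices with $c_j\ne0$ have greatest common divisor one. We can therefore choose $i>g(0)$ such that

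$$
|z(0)|\le i,\qquad\|y\|_\infty\le i,\qquad1/i\le T\le i,\qquad|c_j|\ge2/i\quad(j\in J_i).
$$

Take $g^*\in[i+0.4,i+0.6]$ with $\tau(g^*)=T$. While $\chi_i=1$, the state $g$ increases by at most $0.03$ per cycle. So some cycle starts with $g\in[i+0.2,i+0.3]$. Number the cycles from that one. Let cycle $k$ start at time $t_k$, and put

$$
x_k=g^*-g(t_k),\qquad v_k=|z(t_k)|,\qquad\Delta_k=x_k-x_{k+1}.
$$

Consider a cycle with $x_k>0$. The state $g$ is constant on each of the windows $u\in[1,3]$, $[4,6]$ and $[7,9]$. The contribution of a window to (14) thus has the form $\int Q(u)y(s+\tau u)\,du$. It is Lipschitz in $(s,\tau)$, because a change of variable puts the derivatives on the smooth kernel.

At $(s,\tau)=(t_k,T)$, the three contributions are $0$, $\gamma$ and $-\gamma$, where $|\gamma|=|c_j|\ge2/i$ if $\alpha\in A_{ij}$. The actual contributions differ from these by at most $C_i(x_k+\Delta_k)$ in total. Here $C_i\ge1$ depends only on $i$, and not on $\delta_i$.

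Put $B_k=v_k+C_i(x_k+\Delta_k)$. By (14), $|z|\le B_k$ for $u\in[0,1]\cup[3,4]$, and $v_{k+1}\le e^{-10}B_k$. The term containing $\Psi$ vanishes unless $B_k\ge1/i$. Hence

$$
v_{k+1}\le\tfrac12v_k+C_i(x_k+\Delta_k),\qquad\Delta_k\le\delta_i(i+2)C_i(v_k+x_k+\Delta_k).
$$

Also $v_0\le Mi$ and $x_0\ge0.1$. Set $K_i=10Mi+8C_i$, and choose $\delta_i$ so that $8\delta_i(i+2)C_i(K_i+1)\le1$. This choice depends only on $i$. Lemma 4 with $\kappa=1/2$ shows that $g$ never reaches $g^*$, which is a contradiction.

The solution is therefore bounded and exists for all time, and $g\to g_\infty$.

*The limit is a period.* Shift the solution by multiples of $T$ and pass to a limit, as in Lemma 1. This gives a solution on $\mathbb R$ with input $y$ and $g\equiv g_\infty$. Write $\tau=\tau(g_\infty)$.

Every nonnegative term of $g'$ vanishes along this solution. So $\chi_i(g_\infty)=1$ for some $i$, and $z=0$ for $u\in[0,1]\cup[3,4]$ in every cycle. By (14), the continuous $T$-periodic function

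$$
\mathcal E(t)=\int\phi(u-1)\big[y(t+\tau u)-y(t+\tau u+\tau)\big]\,du
$$

vanishes at the starting times of the cycles, which are

$$
t_k=t_0+\tau\big(11k+\beta(\alpha_0+k\nu)-\beta(\alpha_0)\big).
$$

We claim that these times are dense modulo $T$. Let $\Gamma$ be the closed subgroup of $(\mathbb R/\mathbb Z)^2$ generated by $(11\tau/T,\nu)$. It suffices to show that the map $(s,\alpha)\mapsto s+\tau\beta(\alpha_0+\alpha)/T$ sends $\Gamma$ onto $\mathbb R/\mathbb Z$.

- If $11\tau/T$ is irrational, $\Gamma$ contains a closed curve with nonzero winding in $s$. The map has nonzero degree on that curve, so it is onto.
- If $11\tau/T$ is rational, $\Gamma$ is the product of the cyclic group generated by $11\tau/T$ and the full circle. The map is onto because the range of $\beta$ has length $12>11$.

Thus $\mathcal E\equiv0$. The transform of $\phi$ has no real zeros, so comparing Fourier coefficients gives $y(\cdot+\tau)=y$. Hence $\tau=lT$ for a positive integer $l$.

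*The limit is the fundamental period.* For each $j\in J_i$, some cycle has $\alpha\in A_{ij}$. In that cycle, for $u\in[6,7]$, the number $e^uz$ is the $j$th Fourier coefficient of the $1$-periodic function $u\mapsto y(t_k+\tau u)$. It is nonzero because the term containing $\Psi$ vanishes. That function has period $1/l$, so $l$ divides $j$. Since $\gcd J_i=1$, we obtain $l=1$ and $\hat T\to T$. ∎

Theorem 5 has no counterpart for arbitrary waveforms with two base frequencies.

**Proposition 1.** *Let $\omega_1/\omega_2$ be irrational. Let $\mathcal Y$ consist of the continuous quasi-periodic signals whose frequencies generate either $\mathbb Z\omega_1+\mathbb Z\omega_2$ or $\mathbb Z\omega_1/2+\mathbb Z\omega_2$. Set $\vartheta=0$ in the first case and $\vartheta=1$ in the second. Then Problem 1 has no solution.*

*Proof.* Fix $x(0)$. Consider the signals $p(\omega_1t,\omega_2t)$, where $p$ ranges over the open subset of $C((\mathbb R/2\pi\mathbb Z)^2)$ with nonzero $(1,0)$ and $(0,1)$ Fourier coefficients. The relatively closed sets

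$$
\{p:\ |\hat\vartheta(t)|\le1/2\text{ for all }t\ge l\},\qquad l=1,2,\dots,
$$

cover this open set. By Baire's theorem, one of them contains a ball of radius $2\varepsilon$ about some $p_0$.

By Tietze's theorem, the signal $p_0(\omega_1t,\omega_2t)+\varepsilon\cos(\omega_1t/2)$ agrees on each bounded interval with a signal from that ball. Its estimate is therefore eventually at most $1/2$, although $\vartheta=1$. ∎

## V. Examples

These examples compare orders. No simulations are reported.

### A. Example 1: A distorted periodic disturbance

Suppose a disturbance has an unknown fundamental frequency and $25$ harmonics with unknown coefficients. This is a $51$-parameter family. By Theorem 1, a strictly proper analytic estimator of the fundamental frequency alone needs at least $51$ states. The estimator (13) uses five. It needs no change if a saturation or another non-polynomial nonlinearity creates infinitely many harmonics.

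### B. Example 2: A two-tone road profile

The suspension example in [2] has a road input made of two sinusoids, and its observer has $12$ states. If only the frequencies are wanted, the least analytic order is five, or six without feedthrough. The least smooth affine order is four. The observer of [2] also reconstructs the signal for feedforward control, which (7) does not do.

## VI. Conclusion

For time-invariant estimators with bounded states and global convergence, analytic learning requires an internal model of the signal, whereas smooth learning need not. For $m$ unbiased sinusoids and no feedthrough, the least order is $3m$ in the analytic class and $m+2$ in the smooth affine class. For arbitrary periodic waveforms, five smooth states suffice, and no finite analytic order does.

We have not decided whether a smooth estimator that is nonlinear in the measurement can reach order $m+1$. Theorems 4 and 5 give no rate of convergence, and their searches may be very slow. The least order on a Euclidean state space, with convergence from every point, also remains open in the smooth class.

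## VII. Appendix

### A. Proof of Lemma 3

Write $h$ for $\bar h$, and assume $h\le1/3$. Consecutive step times are between $h/2$ and $3h$ apart. The epoch thus has at most $3/h$ steps and lies in $[t_*,t_*+2]$.

Freeze $b$ at its initial value, and set

$$
e=b^\top Y,\qquad E=\int_{t_*}^{t_*+1}e^2,\qquad S=\max_{[t_*,t_*+2]}(|e|+|\dot e|),
$$

$$
R=\max_k|r_k|,\qquad W=S+|q|+\delta.
$$

The vectors $Y$ and $\dot Y$ are bounded in terms of $m$ and $A$. So $S\le C|b|$, and (9) gives $|b_k-b|\le ChR$. It follows that

$$
|r_k-e(t_k)|\le|q_k|+hS+ChR+\delta.
$$

After the first step, $|q_k|\le hR$. For small $h$ we obtain $R\le CW$, which proves (10). We also obtain

$$
\sum_k|r_k-e(t_k)|\le C(W+\delta/h),\qquad|b^+-b|+|q^+|\le ChW.
$$

Since $|b^\top\rho_k'-e(t_k)|\le hS$ and $|b^\top\rho_k'|\le S$, relation (9) gives

$$
b^\top(b^+-b)\le-\sum_kh_k^2e(t_k)^2+Ch^2SW+ChS\delta.
$$

Comparison with a Riemann sum gives $E\le3h\sum_ke(t_k)^2+ChS^2$. Together with $h_k\ge h/2$, this yields

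$$
V^+\le|b|^2-\tfrac16hE+Ch^2W^2+ChS\delta.
$$

By Property 2, $S^2\le CE$. Hence $W^2\le C(E+q^2+\delta^2)$ and $ChS\delta\le hE/24+C\delta^2$. For $h$ below a threshold depending only on $m$ and $A$, we conclude that

$$
V^+\le|b|^2-\tfrac1{12}hE+\tfrac12h^{3/2}q^2+C\delta^2.
$$

Property 1 now gives (11). ∎

### B. Proof of Lemma 4

Suppose that $x_i>0$ and $v_i\le Kx_i$. Since $\varepsilon\le1/2$,

$$
\Delta_i\le2\varepsilon(K+1)x_i\le\kappa x_i/2.
$$

Thus $x_{i+1}\ge(1-\kappa/2)x_i>0$, and

$$
v_{i+1}\le(1-\kappa)Kx_i+2Px_i\le(1-\kappa/2)Kx_i\le Kx_{i+1}.
$$

The result follows by induction. ∎

## References

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[2] S. Wang, M. Guay, Z. Chen, and R. D. Braatz, "A nonparametric learning framework for nonlinear robust output regulation," arXiv:2309.14645.

[3] S. Wang, M. Guay, and R. D. Braatz, "Nonparametric steady-state learning for nonlinear output feedback regulation," arXiv:2402.16170.

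[4] S. Wang, M. Guay, and R. D. Braatz, "Nonadaptive learning in robust nonlinear output regulation," arXiv:2608.17262.

[5] L. Hsu, R. Ortega, and G. Damm, "A globally convergent frequency estimator," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[6] R. Marino and P. Tomei, "Global estimation of $n$ unknown frequencies," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[7] G. Obregón-Pulido, B. Castillo-Toledo, and A. Loukianov, "A globally convergent estimator for $n$-frequencies," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[8] X. Xia, "Global frequency estimation using adaptive identifiers," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[9] M. Hou, "Parameter identification of sinusoids," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] D. Carnevale and A. Astolfi, "A minimal dimension observer for global frequency estimation," in *Proc. American Control Conference*, 2008.

[11] T.-C. Tsao, Y.-X. Qian, and M. Nemani, "Repetitive control for asymptotic tracking of periodic signals with an unknown period," *J. Dyn. Syst. Meas. Control*, vol. 122, 2000.

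[12] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768.

[13] E. D. Sontag, "Adaptation and regulation with signal detection implies internal model," *Syst. Control Lett.*, vol. 50, 2003.

[14] R. M. Hirschorn, "Invertibility of nonlinear control systems," *SIAM J. Control Optim.*, vol. 17, 1979.

[15] M. Shinbrot, "On the analysis of linear and nonlinear systems," *Trans. ASME*, vol. 79, 1957.

[16] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theor. Comput. Sci.*, vol. 138, 1995.

[17] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[18] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, 1977.
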